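\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the Secure Degrees-of-Freedom of the Single-Antenna Multiple-Access-Channel:\\ An Elementary Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-user single-antenna Gaussian Multiple-Access-Channel (MAC) with an external eavesdropper is studied, with fixed real gains known to all terminals. Bagherikaram, Motahari and Khandani showed that a total of $\frac{K-1}{K}$ Secure Degrees-of-Freedom (S-DoF) is achievable for almost all gains. A short, self-contained proof of this theorem is given. It uses no wiretap coding theorem, no typical sequences and no Diophantine approximation. One user jams with uniform integers, which erases almost all symbols at the eavesdropper. A greedy coset code protects the remaining symbols, and a union bound over the weights of a multi-layer constellation separates the users at the intended receiver. The proof applies whenever the eavesdropper's gains are nonzero and the $K$ ratios of receiver gain to eavesdropper gain are rationally independent. It gives strong secrecy under a peak power constraint. Under a stronger independence condition, also satisfied by almost all gains, the same argument achieves the value $\frac{K(K-1)}{K(K-1)+1}$ of Xie and Ulukus.
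\end{abstract}

\section{Introduction}
Secrecy against an eavesdropper of unlimited computing power goes back to Shannon \cite{Sh}. Wyner \cite{Wy} and Csisz\'ar and K\"orner \cite{CK} determined how much of it a noisy point-to-point channel can supply. Tekin and Yener \cite{TY} studied the Gaussian MAC with an external eavesdropper and introduced cooperative jamming. The secrecy rates of their Gaussian codebooks stay bounded as the power grows. With structured codes, He and Yener \cite{HY} obtained a positive S-DoF for two users, and reached $\frac12$ when a certain ratio of the gains is an algebraic irrational.

Bagherikaram, Motahari and Khandani \cite[Theorem 4]{BMK} showed that $K$ single-antenna users can achieve a total S-DoF of $\frac{K-1}{K}$ for almost all gains. Their proof has two ingredients. The first is a coding theorem for the secure discrete memoryless MAC, which involves random binning, joint typicality and Fano's inequality. The second is real alignment \cite{MGMK}, in which the Khintchine-Groshev theorem bounds the minimum distance of the received constellation.

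Two later routes lead to the same theorem. Babaheidarian and Salimi \cite{BS} obtain it from good nested lattices, rate theorems for compute-and-forward, and random binning. Xie and Ulukus \cite[Theorem 6]{XU} prove that the optimal total S-DoF is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains. Their achievability proof again combines wiretap coding with real alignment. The received coefficients in their scheme are algebraically dependent, a situation which calls for the extension of the Khintchine-Groshev theorem to manifolds.

In this work we prove the theorem of \cite{BMK} without either ingredient. As in \cite{BMK}, the users send integer symbols and invert their gains to the eavesdropper, who then observes only the sum. We make two changes.
\begin{itemize}
\item One user jams uniformly over a range much longer than that of the other users. Unless the sum falls near an end of this range, it reveals exactly nothing. Hence it suffices to protect a small fraction of exposed symbols, and linear algebra does this.
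\item The symbol alphabet is held fixed while the number of superposed layers grows with the power. The weights of the layers are ours to choose, and a union bound finds good ones for the given channel. We never need to know how well the gains can be approximated by rationals.
\end{itemize}
Apart from two counting lemmas, both proved here, we use only Markov's and Chebyshev's inequalities and basic properties of entropy. The proof also replaces ``almost all'' by rational independence, and it makes the unnormalized leakage vanish.

Several of the ideas have earlier sources. Jamming with integer symbols appears in \cite{HY,XU}, and strong secrecy with a structured jammer appears in \cite{HY2}. Treating a nearly useless observation as a mostly erased one is the device of Duc, Dziembowski and Faust \cite{DDF} in leakage-resilient cryptography. Hiding a message in a coset is due to Wyner \cite{Wy} and Ozarow and Wyner \cite{OW}. Our Lemma \ref{lm2} is a standard Gilbert-Varshamov construction of the kind used in secret sharing; see \cite{CCGHV}. Multi-layer constellations handle all irrational gains of a symmetric interference channel in \cite{MGK}. The closest precedent for Lemma \ref{lm1} is the work of Stotz and B\"olcskei \cite{SB} on interference channels. They avoid Diophantine approximation by perturbing the ratio of geometric layer weights and invoking Hochman's theorem on self-similar measures. We let the weights vary independently, so that a union bound suffices. This observation and the way the pieces are combined are the contribution of this paper.

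Section II fixes the model. Section III proves the theorem and then applies the same argument to the alignment pattern of \cite{XU}. Section IV concludes, and the Appendix proves the two lemmas. The multiple-antenna channels and the rationally dependent gains that \cite{BMK} also treats are not considered here.

\section{Preliminaries}
Let $K\geq2$ and $\mathcal{K}=\{1,\ldots,K\}$. At time $i=1,\ldots,n$, the intended receiver and the eavesdropper observe, respectively,
\begin{equation}\label{model}
y(i)=\sum_{k=1}^{K}h_kx_k(i)+\nu_1(i),\qquad
z(i)=\sum_{k=1}^{K}g_kx_k(i)+\nu_2(i),
\end{equation}
where
\begin{itemize}
\item $x_k(i)$ is the real input of user $k$, whose average power is at most $P$;
\item $h_k$ and $g_k$ are fixed real gains known to all terminals;
\item $\nu_1$ and $\nu_2$ are sequences of independent $\mathcal{N}(0,1)$ variables, independent of the messages and of the encoders' randomness.
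\end{itemize}
The messages $W_1,\ldots,W_K$ are independent and uniform, and $W_k$ has rate $R_k$. Each user encodes its own message using private randomness. The receiver estimates all messages from $y^n$, with error probability $P_e^{(n)}$. Logarithms are to base $2$.

In \cite{BMK}, a rate tuple is achievable with perfect secrecy if there are codes for which, as $n\to\infty$ with $P$ fixed, $P_e^{(n)}\to0$ and
\begin{equation}\label{weak}
\frac{H(W_{\mathcal S}|z^n)}{H(W_{\mathcal S})}\to1\qquad\text{for every nonempty }\mathcal S\subseteq\mathcal K.
\end{equation}
A total S-DoF of $\eta$ is achievable if there are such tuples, one for each large $P$, with
\begin{equation}\label{sdof}
\eta=\lim_{P\to\infty}\frac{\sum_{k}R_k}{\frac12\log P}.
\end{equation}
Our codes meet stricter requirements.

\begin{defi}
A rate tuple is \emph{strongly achievable} if there are codes with $|x_k(i)|\leq\sqrt P$ always, $P_e^{(n)}\to0$, and $I(W_{\mathcal K};z^n)\to0$. An S-DoF is strongly achievable if (\ref{sdof}) holds for strongly achievable tuples of positive rates.
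\end{defi}

Since $H(W_{\mathcal S}|z^n)\geq H(W_{\mathcal S})-I(W_{\mathcal K};z^n)$, such codes satisfy (\ref{weak}). Thus a strongly achievable S-DoF is achievable in the sense of \cite{BMK}.

We will use one tail bound. If $\xi$ counts the successes in $\ell$ independent trials, each of probability at most $\epsilon$, then Markov's inequality for $2^{\xi}$ gives
\begin{equation}\label{tail}
\Pr(\xi>2\epsilon\ell)\leq(1+\epsilon)^{\ell}\,4^{-\epsilon\ell}\leq(e/4)^{\epsilon\ell}.
\end{equation}

\section{Secure DoF of the Single-Antenna Multiple-Access-Channel}
Real numbers are called \emph{rationally independent} if they are linearly independent over $\mathbb Q$. The following statement contains \cite[Theorem 4]{BMK}.

\begin{thm}\label{th1}
Suppose that $g_1,\ldots,g_K$ are nonzero and that the ratios $\alpha_k=h_k/g_k$, $k\in\mathcal K$, are rationally independent. Then a total S-DoF of $\frac{K-1}{K}$ is strongly achievable on the channel (\ref{model}), with equal rates for all users. In particular, this holds for almost all channel gains.
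\end{thm}

The last sentence holds because, for fixed nonzero $g_k$, the excluded vectors $(h_1,\ldots,h_K)$ lie in countably many hyperplanes. The proof uses two lemmas. The first supplies the layer weights, and the second supplies the code.

\begin{lem}\label{lm1}
Let $\mathcal E\subset\mathbb R$ be a finite set with a nonzero element, and let $d>0$. There is a constant $c=c(\mathcal E,d)$ such that, for every $L\geq1$, some $\boldsymbol\lambda\in[0,c|\mathcal E|^L]^L$ satisfies
\[
|\boldsymbol\lambda\cdot\mathbf u|\geq d\qquad\text{for all nonzero }\mathbf u\in\mathcal E^L.
\]
\end{lem}
\begin{IEEEproof}
A random $\boldsymbol\lambda$ works with positive probability; see Appendix A.
\end{IEEEproof}

\begin{lem}\label{lm2}
Let $q$ be a prime, $m$ a positive integer, and $0\leq t\leq m$. Some subspace of $\mathbb F_q^m$ has a family of at least $4^{-m}q^{m-2t}$ cosets with the following properties:
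\begin{itemize}
\item[(a)] in a word drawn uniformly from any one coset, any $t$ or fewer coordinates are independent and uniform;
\item[(b)] two words from different cosets of the family differ in more than $t$ coordinates.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Two greedy choices suffice; see Appendix B.
\end{IEEEproof}

\medskip
\noindent\emph{Proof of Theorem \ref{th1}:}
Fix an integer $r\geq10$ and a prime $q\geq(2rK)^r$. Put $\epsilon=1/r$ and $Q=rKq$, so that $q^\epsilon\geq4$ and $2Q\leq q^{1+\epsilon}$. The set
\[
\mathcal E=\Big\{\sum_{k=1}^K\alpha_ka_k:\ a_k\in\mathbb Z,\ |a_k|<Q\Big\}
\]
has at most $(2Q)^K\leq q^{(1+\epsilon)K}$ elements. None of these objects depends on $P$ or $n$. For large $P$, let the number of layers be
\begin{equation}\label{layers}
L=\left\lfloor\frac{\frac12\log P}{(1+2\epsilon)K\log q}\right\rfloor,
\end{equation}
and take $\boldsymbol\lambda$ from Lemma \ref{lm1} with $d=2r$.

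\subsubsection{Encoding}
Apply Lemma \ref{lm2} with $m=nL$ and $t=4\epsilon m$. Since $q^{\epsilon}\geq4$, we can keep $\lceil q^{(1-9\epsilon)m}\rceil$ of its cosets and index them by the values of a message. Identify $\mathbb F_q$ with $\{0,\ldots,q-1\}\subset\mathbb Z$.

Each user $k<K$ draws $\mathbf v_k$ uniformly from the coset indexed by $W_k$. User $K$ has no message for now, and draws a jamming word $\mathbf v_K$ uniformly from $\{0,\ldots,Q-1\}^m$. Every user cuts its word into $n$ blocks $\mathbf v_k[1],\ldots,\mathbf v_k[n]$ of length $L$ and transmits
\begin{equation}
x_k(i)=\frac{\boldsymbol\lambda\cdot\mathbf v_k[i]}{g_k}.
\end{equation}
For all large $P$, and every $n$, the peak constraint holds:
\begin{equation}\label{power}
|x_k(i)|\leq\frac{cQL}{|g_k|}\,q^{(1+\epsilon)KL}\leq q^{(1+2\epsilon)KL}\leq\sqrt P.
\end{equation}

\subsubsection{Decoding}
The intended receiver observes
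\begin{equation}
y(i)=\boldsymbol\lambda\cdot\sum_{k=1}^K\alpha_k\mathbf v_k[i]+\nu_1(i).
\end{equation}
Consider two different $K$-tuples of blocks with entries in $\{0,\ldots,Q-1\}$. The corresponding vectors $\sum_k\alpha_k\mathbf v_k[i]$ differ by an element of $\mathcal E^L$, which is nonzero by rational independence. The two noiseless outputs are therefore at least $2r$ apart.

At each time, the receiver picks the tuple whose noiseless output is nearest to $y(i)$. This gives estimates $\hat{\mathbf v}_k$ of the words. For each $k<K$, it declares the message whose coset is nearest to $\hat{\mathbf v}_k$ in Hamming distance.

\subsubsection{Error Probability Analysis}
The decision at time $i$ is correct if $|\nu_1(i)|<r$. By Chebyshev's inequality, this condition fails with probability at most $r^{-2}\leq\epsilon$. If it fails at no more than $2\epsilon n$ times, then each $\hat{\mathbf v}_k$ has at most $2\epsilon nL=t/2$ wrong coordinates, and all messages are decoded correctly by Lemma \ref{lm2}(b). Hence (\ref{tail}) gives
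\begin{equation}\label{error}
P_e^{(n)}\leq(e/4)^{\epsilon n}\to0.
\end{equation}

\subsubsection{Equivocation Calculation}
Let $W=(W_1,\ldots,W_{K-1})$, and let $\mathbf s=\mathbf v_1+\cdots+\mathbf v_K$, with addition in $\mathbb Z^m$. Since $z(i)=\boldsymbol\lambda\cdot\mathbf s[i]+\nu_2(i)$, data processing gives $I(W;z^n)\leq I(W;\mathbf s)$.

Call the integers $Kq,\ldots,Q-1$ \emph{neutral}. For $\boldsymbol\sigma\in\mathbb Z^m$, let $T(\boldsymbol\sigma)$ be the set of positions at which $\boldsymbol\sigma$ is not neutral. Every coordinate of $\mathbf v_1+\cdots+\mathbf v_{K-1}$ lies in $[0,Kq]$. So, given $W,\mathbf v_1,\ldots,\mathbf v_{K-1}$, the coordinates of $\mathbf s$ are independent, and each takes every neutral value with probability exactly $1/Q$. This has two consequences. First, $|T(\mathbf s)|$ is binomial with parameters $m$ and $Kq/Q=\epsilon$. Second, for fixed $\boldsymbol\sigma$ and $T=T(\boldsymbol\sigma)$,
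\begin{equation}\label{factor}
\Pr(\mathbf s=\boldsymbol\sigma\,|\,W=w)=Q^{-(m-|T|)}\Pr(\mathbf s_T=\boldsymbol\sigma_T\,|\,W=w),
\end{equation}
where the subscript denotes restriction to $T$.

Suppose that $|T|\leq t$. Given $W=w$, the restrictions of $\mathbf v_1,\ldots,\mathbf v_K$ to $T$ are independent, and by Lemma \ref{lm2}(a) their distributions do not depend on $w$. Then (\ref{factor}) does not depend on $w$ either, so observing $\mathbf s=\boldsymbol\sigma$ leaves the distribution of $W$ unchanged. Consequently $H(W|\mathbf s)\geq\Pr(|T(\mathbf s)|\leq t)\,H(W)$, and (\ref{tail}) gives
\begin{equation}\label{leak}
I(W;\mathbf s)\leq\Pr(|T(\mathbf s)|>t)\,H(W)\leq(e/4)^{\epsilon m}\,Km\log q\to0\qquad(n\to\infty).
\end{equation}

\subsubsection{S-DoF Calculation}
By (\ref{power}), (\ref{error}) and (\ref{leak}), the sum rate $(K-1)(1-9\epsilon)L\log q$ is strongly achievable for every large $P$. To make the rates equal, divide the time into $K$ equal independent rounds and let user $j$ be the jammer in round $j$. The sum rate is unchanged, and the bounds on error and leakage add over the rounds. By (\ref{layers}),
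\begin{equation}\label{limit}
\lim_{P\to\infty}\frac{(K-1)(1-9\epsilon)L\log q}{\frac12\log P}=\frac{K-1}{K}\cdot\frac{1-9\epsilon}{1+2\epsilon}.
\end{equation}
Finally, choose thresholds $P_r\uparrow\infty$ such that, for $P\geq P_r$, the scheme with parameter $r$ satisfies (\ref{power}) and the ratio in (\ref{limit}) is within $1/r$ of its limit. Using this scheme for $P_r\leq P<P_{r+1}$ gives $\eta=\frac{K-1}{K}$. \hfill$\blacksquare$

\begin{rem}
The nonzero elements of $\mathcal E$ may be extremely close to zero. This affects only the constant $c$ in (\ref{power}), which is paid once and not once per layer. That is why no Diophantine estimate is needed. For $K=2$ and nonzero gains, the theorem covers every irrational value of $h_1g_2/(h_2g_1)$.
\end{rem}

\subsection{Simultaneous Jamming: The S-DoF of Xie and Ulukus}
The $K$ rounds above can also be sent at the same time, scaled so that the $K$ jamming words merge into one at the intended receiver. This is the alignment pattern of Xie and Ulukus \cite{XU}. Its analysis requires no further lemma.

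\begin{thm}\label{th2}
Let $J=K(K-1)+1$. Suppose that all gains are nonzero and that the $J$ numbers $1$ and $\alpha_k/\alpha_j$, $k\neq j$, are rationally independent. Then a total S-DoF of $\frac{K(K-1)}{K(K-1)+1}$ is strongly achievable on the channel (\ref{model}). In particular, this holds for almost all channel gains.
\end{thm}
\begin{IEEEproof}
The $J$ numbers are distinct Laurent monomials in the gains. A nontrivial rational relation among them therefore confines the gains to the zero set of a nonzero polynomial. There are countably many such relations, so the hypothesis holds almost everywhere.

Keep $r$, $\epsilon$, $q$ and $Q$ as before. Let $\mathcal E$ now consist of the integer combinations of the $J$ numbers with coefficients of absolute value less than $KQ$. Then $|\mathcal E|\leq(2KQ)^J\leq q^{(1+2\epsilon)J}$. Define $L$ by (\ref{layers}) with $(1+3\epsilon)J$ in place of $(1+2\epsilon)K$, and choose $\boldsymbol\lambda$ and the cosets as before. For each $j\in\mathcal K$, independently generate words $\mathbf v_1^{(j)},\ldots,\mathbf v_K^{(j)}$, with user $j$ as the jammer and with messages $W^{(j)}$ for the other users. Let $\mathbf s^{(j)}$ be the sum of these words. User $k$ transmits
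\[
x_k(i)=\frac1{g_k}\sum_{j=1}^K\frac{\boldsymbol\lambda\cdot\mathbf v_k^{(j)}[i]}{\alpha_j}.
\]
This is at most a constant times $Lq^{(1+2\epsilon)JL}$ in absolute value, hence at most $\sqrt P$ for large $P$. The outputs are
\begin{align*}
y(i)&=\boldsymbol\lambda\cdot\Big(\sum_{j}\mathbf v_j^{(j)}[i]+\sum_{j}\sum_{k\neq j}\frac{\alpha_k}{\alpha_j}\mathbf v_k^{(j)}[i]\Big)+\nu_1(i),\\
z(i)&=\sum_j\frac{\boldsymbol\lambda\cdot\mathbf s^{(j)}[i]}{\alpha_j}+\nu_2(i).
\end{align*}
The receiver faces $J$ integer words, namely the sum of the jamming words and the $K(K-1)$ message words. Their entries lie in $[0,KQ)$ and their coefficients are rationally independent. So the decoder and the bound (\ref{error}) apply as before. The pairs $(W^{(j)},\mathbf s^{(j)})$ are independent, so the total leakage is at most $\sum_jI(W^{(j)};\mathbf s^{(j)})$, which tends to zero by (\ref{leak}).

Each user has rate $(K-1)(1-9\epsilon)L\log q$, which gives a total S-DoF of $\frac{K(K-1)}{J}\cdot\frac{1-9\epsilon}{1+3\epsilon}$. Letting $r$ grow with $P$ as before completes the proof.
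\end{IEEEproof}

By the converse in \cite[Theorem 6]{XU}, which we do not reprove, this value is optimal for almost all gains.

\section{Conclusion}
We gave an elementary proof that the single-antenna Gaussian MAC with an eavesdropper achieves a total S-DoF of $\frac{K-1}{K}$ whenever the ratios $h_k/g_k$ are defined and rationally independent, and hence for almost all gains. A wide uniform jammer reduces secrecy to the protection of a few coordinates. Free layer weights reduce the separation of the users to a union bound. The resulting codes have bounded inputs, and their error probability and leakage decay exponentially in the block length. Under a stronger independence condition, the same proof achieves $\frac{K(K-1)}{K(K-1)+1}$.

\appendices
\section{Proof of Lemma \ref{lm1}}
Let $\delta$ be the least absolute value of a nonzero element of $\mathcal E$, and put $c=3d/\delta$. Draw $\boldsymbol\lambda$ uniformly from $[0,c|\mathcal E|^L]^L$. Let $\mathbf u\in\mathcal E^L$ have a coordinate $u_l\neq0$. Once the other weights are fixed, the event $|\boldsymbol\lambda\cdot\mathbf u|<d$ confines $\lambda_l$ to an interval of length at most $2d/\delta$. Its probability is therefore at most $\frac23|\mathcal E|^{-L}$. Summing over the nonzero $\mathbf u$, we see that $\boldsymbol\lambda$ fails with probability at most $\frac23$. \hfill$\blacksquare$

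\section{Proof of Lemma \ref{lm2}}
Let $\mathcal B\subseteq\mathbb F_q^m$ be the set of words with at most $t$ nonzero coordinates, so that $|\mathcal B|\leq2^mq^t$. Take a subspace $\mathcal C$ that is maximal subject to $\mathcal C\cap\mathcal B=\{\mathbf 0\}$. If $\mathbf x\notin\mathcal C$, maximality gives $a\mathbf x+\mathbf c\in\mathcal B$ for some $a\neq0$ and $\mathbf c\in\mathcal C$. Dividing by $a$ shows that $\mathbf x\in\mathcal C+\mathcal B$. Thus $|\mathcal C||\mathcal B|\geq q^m$, and the dual $\mathcal D=\mathcal C^\perp$ has $|\mathcal D|=q^m/|\mathcal C|\leq|\mathcal B|$.

Let $T$ be a set of at most $t$ positions. The restriction map $\mathcal D\to\mathbb F_q^T$ is onto, since otherwise a nonzero word supported on $T$ would lie in $\mathcal D^\perp=\mathcal C$. A surjective linear map has fibers of equal size, so every coset of $\mathcal D$ satisfies (a).

Now take a maximal family of cosets of $\mathcal D$ satisfying (b), and let $M$ be its size. Every word is within Hamming distance $t$ of one of these cosets, since otherwise its own coset could be added. Hence $M|\mathcal D||\mathcal B|\geq q^m$, and $M\geq q^m/|\mathcal B|^2\geq4^{-m}q^{m-2t}$. \hfill$\blacksquare$

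\end{document}
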